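\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ssp}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\title{Sharp limitations of steepest descent tempering schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tempered Wasserstein and Fisher--Rao dynamics become gradient flows when the temperature is optimised together with the distribution. Crucinio and Pathiraja introduced this construction and established its asymptotic stability, without a rate. We determine the rate, and show that no metric or learning rate for the temperature recovers the speed of the untempered flows. In the Fisher--Rao case, over a standard class on which the untempered flow has Kullback--Leibler error $O(e^{-t})$, the worst-case error of steepest descent is of order $1/\log t$. The best order achievable by any metric is $1/(t\log t)$, and the natural gradient attains it. Both rates come with exact constants. In the Wasserstein case, for every well-conditioned log-concave target and every well-conditioned initial distribution with small curvature $c_0$, the flow stalls for a time between $c_0^{-1/2}$ and $c_0^{-2/3}$. We identify this time for each pair, up to dimension-free constants.
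\end{abstract}

\section{Introduction}

Many algorithms for sampling from a density $\pi$ approximate a gradient flow of the Kullback--Leibler (KL) divergence started at a simple distribution $\mu_0$. The Wasserstein (W) flow converges exponentially when $\pi$ is strongly log-concave. The Fisher--Rao (FR) flow does so under a moment condition and a growth condition on $\log(\pi/\mu_0)$ \citep{chen2023,domingo2023}. Adding the two gives the Wasserstein--Fisher--Rao (WFR) flow.

Geometric tempering drives these flows with $\pi_{\lambda_t}\propto\mu_0^{1-\lambda_t}\pi^{\lambda_t}$ in place of $\pi$. For schedules $\lambda_t$ given in advance, many upper bounds are now available \citep{chehab2025,guo2025,habring2026,xin2026,cp2026}. \citet{chehab2025} also prove lower bounds for the W flow, in examples where the intermediate distributions are bimodal.

\citet[Section 3]{cp2026} let the dynamics choose the schedule. They observe that the tempered PDEs, coupled with an ODE for $\lambda_t$, are gradient flows of
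\begin{equation}\label{eq:F}
\cF(\mu,\lambda):=\KL(\mu||\pi_\lambda)+\KL(\pi_\lambda||\pi)
\end{equation}
when $[0,1]$ carries the Euclidean metric. Their Propositions 6 and 7 state that $(\mu_t,\lambda_t)\to(\pi,1)$ in the FR and W cases. The proofs use LaSalle's principle and give no rate, and in their examples the schedule is slower than the usual adaptive ones. This leaves two questions. What is the best rate that could be added to these propositions? Is the observed slowness only a consequence of the Euclidean metric?

Existing theory does not answer them. Joint flows of a parameter and a distribution were studied by \citet{kuntz2023} and \citet{caprio2025}, whose exponential rates require joint strong log-concavity or an extended log-Sobolev inequality. In the FR geometry, \citet[Theorem 4.1]{carrillo2024} show that the KL has no gradient dominance property. This does not by itself imply slow convergence, since the untempered FR flow is fast regardless.

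In this work we answer both questions with matching upper and lower bounds. The results are as follows.
\begin{itemize}
\item For the W flow with well-conditioned $\pi$ and well-conditioned, diffuse $\mu_0$, every metric on $\lambda$ suffers a delay of order $\min\{(\KL(\mu_0||\pi)/d)^{1/2},c_0^{-2/3}\}$. The Euclidean metric converges exponentially after a delay of this order (Proposition~\ref{prop:w}). If $\mu_0$ is ill-conditioned, the delay can reach $1/c_0$ (Proposition~\ref{prop:w_ill}).
\item For the FR flow, on the class with parameters $M,B$ used by \citet{chen2023} and \citet{cp2026}, the worst-case error of the Euclidean schedule is asymptotic to $MB/\log t$ (Proposition~\ref{prop:euclid}).
\item No metric improves on $MB/(t\log t)$, even if it is tuned to $(\mu_0,\pi)$, and the natural gradient achieves this rate (Proposition~\ref{prop:metric}). Both FR lower bounds extend to the WFR flow (Proposition~\ref{prop:wfr}).
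\end{itemize}

\paragraph*{Notation}
We write $\pi=e^{-V_\pi}$ and $\mu_0=e^{-V_0}$ for two distinct densities on $\real^d$, and $V_\lambda=(1-\lambda)V_0+\lambda V_\pi$. We set
\[
g=\log\frac{\pi}{\mu_0},\qquad \psi(u)=\log\E_{\mu_0}[e^{ug}],\qquad v(u)=\Var_{\pi_u}(g),\qquad D(u)=\KL(\pi_u||\pi),
\]
where $\pi_u=\mu_0e^{ug-\psi(u)}$. The relative Fisher information is $\cI(\mu||\nu)=\E_\mu\norm{\nabla\log(\mu/\nu)}^2$, and $W_2$ is the Wasserstein distance. The time needed to reach accuracy $\eps$ is $\tau_\eps=\inf\{t\ge0:\KL(\mu_t||\pi)\le\eps\}$.

\section{Tempered PDEs with steepest descent schedules}\label{sec:main}

The tempered W and FR PDEs, both started at $\mu_0$, are
\begin{align}
\partial_t\mu_t&=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}{\pi_{\lambda_t}}\Big),\label{eq:w}\\
\partial_t\mu_t&=-\mu_t\Big(\log\frac{\mu_t}{\pi_{\lambda_t}}-\E_{\mu_t}\Big[\log\frac{\mu_t}{\pi_{\lambda_t}}\Big]\Big).\label{eq:fr}
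\end{align}
The direction of steepest descent of \eqref{eq:F} in $\lambda$ is
\begin{equation}\label{eq:G}
G(\mu,\lambda):=-\partial_\lambda\cF(\mu,\lambda)=(1-\lambda)v(\lambda)-\ell(\mu,\lambda),\qquad \ell(\mu,\lambda):=\E_{\pi_\lambda}[g]-\E_\mu[g].
\end{equation}
The variance term pushes $\lambda$ towards $1$. The term $\ell$, which we call the \emph{lag}, holds it back when $\mu$ trails $\pi_\lambda$.

\begin{definition}
A \emph{descent schedule} is a locally Lipschitz curve in $[0,1]$ with $\lambda_0=0$ and
\begin{equation}\label{eq:ode}
\dot\lambda_t=\eta_t\,G(\mu_t,\lambda_t)\qquad\text{for a.e. }t,
\end{equation}
where $\eta_t\ge0$ is measurable and locally bounded, and the right-hand side is set to zero if it points out of $[0,1]$. The \emph{Euclidean schedule} has $\eta_t\equiv1$. The \emph{natural gradient schedule} has $\eta_t=1/v(\lambda_t)$.
\end{definition}

The Euclidean schedule is that of \citet{cp2026}. The natural gradient \citep{amari1998} uses the Fisher information of the family $(\pi_\lambda)$, which is $v$. In general $\eta_t$ may depend on $\mu_0$, $\pi$ and the whole trajectory, so the definition covers every Riemannian metric on $[0,1]$ and every adaptive learning rate. Our statements apply to every solution of the coupled system.

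\subsection{Tempered Wasserstein dynamics}

Here $\mu_t$ is the law of the solution of $dX_t=-\nabla V_{\lambda_t}(X_t)dt+\sqrt2dB_t$ with $X_0\sim\mu_0$. We study the usual situation in which the initial distribution is much wider than the target.

\begin{assumption}\label{ass:w}
The potentials are $C^2$ and, for some $\kappa\ge1$ and $0<c_0\le1/(2\kappa)$,
\[
\Id\preceq\nabla^2V_\pi\preceq\kappa\,\Id,\qquad c_0\,\Id\preceq\nabla^2V_0\preceq\kappa c_0\,\Id.
\]
\end{assumption}

Under this assumption the untempered W flow satisfies $\KL(\mu_t||\pi)\le e^{-2t}\KL(\mu_0||\pi)$ for all $t\ge0$, whatever the value of $c_0$.

\begin{proposition}[Tempered W]\label{prop:w}
There are $c,C>0$, depending only on $\kappa$, with the following property. Let Assumption~\ref{ass:w} hold with $c_0\le c$, let $\mu_t$ follow \eqref{eq:w}, and set
\[
T_\star:=\min\Big\{\big(\KL(\mu_0||\pi)/d\big)^{1/2},\ c_0^{-2/3}\Big\}.
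\]
Then $T_\star\ge c\,c_0^{-1/2}$, and:
\begin{enumerate}
\item[(i)] every descent schedule satisfies $\KL(\mu_t||\pi)\ge c\,\KL(\mu_0||\pi)$ for $t\le c\,T_\star$;
\item[(ii)] the Euclidean schedule satisfies $\KL(\mu_t||\pi)\le e^{-ct}\KL(\mu_0||\pi)$ for $t\ge C\,T_\star$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:w}. Both bounds hold for each individual pair, so the delay cannot be avoided within this class. In contrast with the examples of \citet{chehab2025}, all the $\pi_\lambda$ are log-concave with condition number at most $\kappa$. The delay comes from feedback: the lag keeps $\lambda_t$ small until $\mu_t$ has contracted, and $\mu_t$ contracts slowly while $\lambda_t$ is small.

The bound on the condition number of $\mu_0$ is needed for the exponent $2/3$. Under \citet[Assumption 1]{cp2026} alone, the delay can be as long as the relaxation time of $\mu_0$ (see Appendix~\ref{app:w_ill}).

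\begin{proposition}\label{prop:w_ill}
Let $\pi=\cN(0,1)$ and $0<c_0\le1/10$. There is a $c_0$-strongly convex $V_0$ with $1$-Lipschitz derivative such that, along \eqref{eq:w}, every descent schedule satisfies $\KL(\mu_t||\pi)\ge0.9\,\KL(\mu_0||\pi)$ for $t\le1/(40c_0)$.
\end{proposition}

\subsection{Tempered Fisher--Rao dynamics}

By \citet[Section 2.2]{cp2026}, the solution of \eqref{eq:fr} stays on the geometric path:
\begin{equation}\label{eq:beta}
\mu_t=\pi_{\beta_t},\qquad \dot\beta_t=\lambda_t-\beta_t,\qquad\beta_0=0.
\end{equation}
We work under their Assumption 2, which comes from \citet[Theorem 4.1]{chen2023}.

\begin{assumption}\label{ass:fr}
For some $M,B>0$ we have $|g(x)|\le M(1+\norm{x}^2)$, $\E_{\mu_0}\norm{x}^2\le B$ and $\E_\pi\norm{x}^2\le B$.
\end{assumption}

Let $\cA(M,B)$ be the set of pairs $(\mu_0,\pi)$, in any dimension, which satisfy Assumption~\ref{ass:fr} and have $g\in L^3(\mu_0)\cap L^3(\pi)$. The last condition makes $v$ a positive $C^1$ function on $[0,1]$, so that the Euclidean and natural gradient schedules are uniquely defined. The size of the third moments plays no role. On this class the untempered FR flow has $\KL(\mu_t||\pi)\le2M(1+B)e^{-t}$, by \eqref{eq:Dbound} below. Asymptotic statements are for fixed $M,B$.

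\begin{proposition}[Tempered FR, Euclidean metric]\label{prop:euclid}
There are $c,C>0$, depending only on $M,B$, such that for $0<\eps\le c$ the Euclidean schedule satisfies
\[
c\,\eps^2e^{MB/\eps}\le\sup_{\cA(M,B)}\tau_\eps\le C\eps^{-3}e^{MB/\eps}.
\]
Consequently $\sup_{\cA(M,B)}\KL(\mu_t||\pi)=(1+o(1))\,MB/\log t$ as $t\to\infty$.
\end{proposition}

The worst-case time is thus doubly exponential in that of the untempered flow. In the extremal example, $\pi$ has a mode of mass $\eps$ to which $\mu_0$ gives exponentially small mass, so $v$ is exponentially small near $\lambda=0$. This example is related to the two-point densities that \citet{carrillo2024} use to test gradient dominance, and to the first order phase transitions that obstruct simulated tempering \citep{bhatnagar2004}.

A small gradient can be offset by a large learning rate, so one might expect a better metric to restore exponential convergence. The next result gives the exact limit of this approach.

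\begin{proposition}[Tempered FR, arbitrary metric]\label{prop:metric}
As $\eps\to0$:
\begin{enumerate}
\item[(i)] there is a one-dimensional pair in $\cA(M,B)$, depending on $\eps$, on which every descent schedule has
\[
\tau_\eps\ge(1-o(1))\frac{MB}{\eps\log(1/\eps)};
\]
\item[(ii)] uniformly over $\cA(M,B)$, the natural gradient schedule has
\[
\tau_\eps\le(1+o(1))\frac{MB}{\eps\log(1/\eps)}.
\]
\end{enumerate}
Consequently the optimal worst-case error at time $t$ is $(1+o(1))\,MB/(t\log t)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:fr}. For (i) we add a third mode, of negligible mass under both $\mu_0$ and $\pi$, on which $g\approx-\Delta$ with $\Delta$ large. Then $v(u)$ behaves like $e^{-\Delta u}$, and the lag $\int_\beta^\lambda v$ exceeds $v(\lambda)$ once $\lambda-\beta$ is about $(\log\Delta)/\Delta$. Beyond this point $G$ is negative, which no metric can change. Since $\dot\beta=\lambda-\beta$, this limits the speed of the flow.

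Some loss remains when the pair is held fixed. The untempered flow has $\KL(\mu_t||\pi)\sim v(1)e^{-2t}/2$ \citep{domingo2023}, and at least half of this exponent is always lost (see Appendix~\ref{app:half}).

\begin{proposition}\label{prop:half}
For every pair in $\cA(M,B)$ and every descent schedule, the tempered FR flow satisfies $\KL(\mu_t||\pi)\ge e^{-(1+o(1))t}$ as $t\to\infty$.
\end{proposition}

\subsection{Tempered Wasserstein--Fisher--Rao dynamics}

The right-hand side of the tempered WFR PDE is the sum of those of \eqref{eq:w} and \eqref{eq:fr}. As in \citet{cp2026}, we consider positive solutions regular enough to differentiate under the integral sign and to integrate by parts. Adding diffusion removes neither obstruction (see Appendix~\ref{app:wfr}).

\begin{proposition}[Tempered WFR]\label{prop:wfr}
The lower bounds on $\tau_\eps$ in Proposition~\ref{prop:euclid} and Proposition~\ref{prop:metric}(i) also hold for the tempered WFR flow.
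\end{proposition}

\subsection{Gaussian case}

\begin{example}\label{ex:wide}
Let $\pi=\cN(0,\Id)$ and $\mu_0=\cN(m,\sigma^2\Id)$ with $\sigma$ large. Then $\KL(\mu_0||\pi)$ is of order $d\sigma^2+\norm{m}^2$, so the delay of the W flow is of order
\[
\min\big\{\sigma+\norm{m}/\sqrt d,\ \sigma^{4/3}\big\}.
\]
The second exponent can be read off from \eqref{eq:G}. When $\pi_\lambda$ has precision $s$, its mean is $m/(\sigma^2s)$, so $v(\lambda)\approx\norm{m}^2/(\sigma^4s^3)$ for large $m$. Until $\mu_t$ moves, the lag is about $\norm{m}^2/2$. The two balance when $s$ is of order $\sigma^{-4/3}$, and $s$ is the rate at which $\mu_t$ contracts.
\end{example}

\begin{example}
Let $\mu_0=\cN(0,1)$ and $\pi=\cN(m,1)$, so that $g(x)=mx-m^2/2$ and $v\equiv m^2$. For both the W and the FR flow, $\mu_t=\cN(m\beta_t,1)$, and the Euclidean schedule solves the linear system\footnote{In \citet[Example 2]{cp2026} the function $mx-m^2/2$ is taken to be $\log(\mu_0/\pi)$. This reverses the sign of the lag and leads to a different ODE.}
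\[
\dot\beta_t=\lambda_t-\beta_t,\qquad\dot\lambda_t=m^2(1+\beta_t-2\lambda_t).
\]
Hence $\KL(\mu_t||\pi)=m^2(1-\beta_t)^2/2$ decays with exponent $1+2m^2-\sqrt{1+4m^4}$. This tends to $1$ as $m\to\infty$, so the exponent in Proposition~\ref{prop:half} is optimal.
\end{example}

\section{Comparison with other tempering schedules}

\citet[Section 3.3]{cp2026} compare steepest descent on examples with two adaptive rules. These are the constant rate rule $\dot\lambda=\alpha/((1-\lambda)v(\lambda))$ of \citet{gosh2023} and the effective sample size rule $\dot\lambda=(\alpha/v(\lambda))^{1/2}$ \citep{chopin2024}. We can now make the comparison over the whole class.

Put $J=M(1+B)$. By \eqref{eq:ids} and \eqref{eq:Dbound}, the first rule reaches $\lambda=1$ at time $D(0)/\alpha\le J/\alpha$. The second does so at time $\int_0^1(v/\alpha)^{1/2}\le(2J/\alpha)^{1/2}$. If $\lambda$ is then kept at $1$, a further time $\log(2J/\eps)$ gives accuracy $\eps$. For the FR flow and fixed $\alpha$, we obtain the following worst-case errors over $\cA(M,B)$.

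\begin{center}
\begin{tabular}{ll}
\hline
Schedule & Worst-case $\KL(\mu_t||\pi)$\\
\hline
Untempered, constant rate, effective sample size & $O(e^{-t})$\\
Steepest descent, optimal metric (natural gradient) & $(1+o(1))\,MB/(t\log t)$\\
Steepest descent, Euclidean metric & $(1+o(1))\,MB/\log t$\\
\hline
\end{tabular}
\end{center}

The same authors propose the computable rule $\dot\lambda_t=(1-\lambda_t)\Var_{\mu_t}(g)$, obtained from \eqref{eq:G} by assuming $\mu_t\approx\pi_{\lambda_t}$. This rule can behave very differently from steepest descent. Take the W flow in Example~\ref{ex:wide} with $d=1$, $m=0$ and $\sigma^2\ge2$. Then $\mu_t=\cN(0,\sigma_t^2)$, and with $s_t$ the precision of $\pi_{\lambda_t}$,
\[
\tfrac{d}{dt}(\sigma_t^2-1)=-2s_t(\sigma_t^2-1)+2(1-s_t).
\]
So $\sigma_t\ge1$ and $\Var_{\mu_t}(g)=(1-\sigma^{-2})^2\sigma_t^4/2\ge1/8$. This gives $1-s_t\le e^{-t/8}$, and then $\sigma_t^2-1=O(\sigma^2e^{-t/8})$. The computable rule therefore reaches a fixed accuracy in time $O(\log\sigma)$, whereas every descent schedule needs time of order $\sigma$.

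\section{Discussion}

We have determined how far the stability results of \citet{cp2026} can be strengthened. Two separate effects slow down the gradient flow of $\cF$. The variance term can be exponentially small, which produces the rate $1/\log t$ and is cured by the natural gradient. The lag can reverse the sign of the gradient, which produces the rate $1/(t\log t)$ and the delay of the W flow, and no metric on $\lambda$ cures it. A faster variational schedule therefore needs a different functional.

Some cases remain open. For the WFR flow, and for the W flow with ill-conditioned $\mu_0$, we prove lower bounds only. All our results concern exact dynamics in continuous time.

\appendix

\section{Preliminary results}

We have $\psi(0)=\psi(1)=0$, $\psi'(u)=\E_{\pi_u}[g]$ and $\psi''=v$. Since $\log(\pi_u/\pi)=-(1-u)g-\psi(u)$,
\begin{gather}
D(u)=-(1-u)\psi'(u)-\psi(u)=\int_u^1(1-w)v(w)\,dw,\qquad \ell(\pi_\beta,\lambda)=\int_\beta^\lambda v(w)\,dw,\label{eq:ids}\\
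\KL(\mu||\pi)=\cF(\mu,\lambda)+(1-\lambda)\ell(\mu,\lambda)\qquad\text{for every }\lambda\in[0,1].\label{eq:klF}
\end{gather}
Along the W flow,
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}\cF(\mu_t,\lambda_t)=-\cI(\mu_t||\pi_{\lambda_t})-\dot\lambda_tG(\mu_t,\lambda_t)
\end{equation}
\citep[Section 3.2]{cp2026}. For the FR flow, $\cI$ is replaced by $\Var_{\mu_t}(\log(\mu_t/\pi_{\lambda_t}))$, and for the WFR flow both terms appear. In all three cases a descent schedule gives $\cF(\mu_t,\lambda_t)\le\cF(\mu_0,0)=D(0)$.

We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\mu[f]\le\KL(\mu||\nu)+\log\E_\nu[e^f],
\end{equation}
and the Poincar\'e, Talagrand and log-Sobolev inequalities and the integrated Bochner formula, in the following form.

\begin{lemma}[\citealp{bgl2014}]\label{lem:bgl}
Let $\nu\propto e^{-V}$, where $V\in C^2$ has bounded Hessian and $\nabla^2V\succeq s\,\Id$ with $s>0$. For $f\in C^2$ with bounded Hessian and any probability measure $\mu$,
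\begin{gather*}
\Var_\nu(f)\le s^{-1}\E_\nu\norm{\nabla f}^2,\qquad \tfrac s2W_2(\mu,\nu)^2\le\KL(\mu||\nu)\le\tfrac1{2s}\cI(\mu||\nu),\\
\E_\nu\big[(\Delta f-\ssp{\nabla V,\nabla f})^2\big]=\E_\nu\big[\norm{\nabla^2f}_F^2+\ssp{\nabla f,\nabla^2V\,\nabla f}\big].
\end{gather*}
\end{lemma}

\section{Proofs for the Wasserstein dynamics}

\subsection{Proof of Proposition~\ref{prop:w}}\label{app:w}

In this proof $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\kappa$.

Let $U=-g+\text{const}$, so that $\frac12\Id\preceq\nabla^2U\preceq\kappa\,\Id$. After a translation and a choice of the constant, $U$ has minimum value $0$ at the origin. Then $\norm{x}^2/4\le U(x)\le\kappa\norm{x}^2/2$, and $b:=\norm{\nabla V_\lambda(0)}$ does not depend on $\lambda$. Put $s=c_0+(1-c_0)\lambda\in[c_0,1]$, so that $s\,\Id\preceq\nabla^2V_\lambda\preceq\kappa s\,\Id$ and
\begin{equation}\label{eq:drift}
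s\norm{x}^2-b\norm{x}\le\ssp{x,\nabla V_\lambda(x)}\le\kappa s\norm{x}^2+b\norm{x}.
\end{equation}
Write $m(\mu)=\E_\mu\norm{x}^2$, and define the decreasing functions
\[
\Psi(s)=\frac ds+\frac{b^2}{s^2},\qquad\Phi(s)=\frac{\Psi(s)}s.
\]

\begin{lemma}\label{lem:moments}
For all $\lambda\in[0,1]$ we have $\Psi(s)\lesssim m(\pi_\lambda)\le2\Psi(s)$ and $v(\lambda)\asymp\Phi(s)$. Moreover $D(0)\asymp\Psi(c_0)$.
\end{lemma}
\begin{proof}
Let $m=m(\pi_\lambda)$. From $\E_{\pi_\lambda}[\nabla V_\lambda]=0$ we get $b\le\kappa s\sqrt m$. From $\E_{\pi_\lambda}\ssp{x,\nabla V_\lambda}=d$ and \eqref{eq:drift} we then get $sm-b\sqrt m\le d\le2\kappa sm$. Together with $b\sqrt m\le b^2/(2s)+sm/2$, these give the bounds on $m$.

Next, $\E_{\pi_\lambda}\norm{\nabla U}^2\asymp m$, so the Poincar\'e inequality gives $v(\lambda)\lesssim m/s$. For the converse, let $\mathcal LU=\Delta U-\ssp{\nabla V_\lambda,\nabla U}$. Integration by parts, the Cauchy--Schwarz inequality and Lemma~\ref{lem:bgl} give
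\[
m^2\lesssim\big(\E_{\pi_\lambda}\norm{\nabla U}^2\big)^2=\Cov_{\pi_\lambda}(U,\mathcal LU)^2\lesssim v(\lambda)(d+sm)\lesssim v(\lambda)\,sm.
\]
Finally, \eqref{eq:ids} gives $D(0)\lesssim\int_{c_0}^\infty\Phi\le\Psi(c_0)$. Restricting the integral in \eqref{eq:ids} to $[0,c_0]$ gives $D(0)\gtrsim c_0\Phi(2c_0)\gtrsim\Psi(c_0)$.
\end{proof}

We have $G(\mu,\lambda)=(1-\lambda)v(\lambda)+\E_{\pi_\lambda}[U]-\E_\mu[U]$. By Lemma~\ref{lem:moments}, the sum of the first two terms is of order $(1-\lambda+s)\Phi(s)\asymp\Phi(s)$. So there are $a\in(0,1]$ and $a'>0$, depending only on $\kappa$, with
\begin{equation}\label{eq:Gw}
2a\,\Phi(s)-\tfrac\kappa2m(\mu)\le G(\mu,\lambda)\le a'\Phi(s)-\tfrac14m(\mu).
\end{equation}
Let $m_t=m(\mu_t)$, and let $s_t$ correspond to $\lambda_t$. It\^o's formula gives $\dot m_t=2d-2\E_{\mu_t}\ssp{x,\nabla V_{\lambda_t}}$, so by \eqref{eq:drift}
\begin{equation}\label{eq:mdot}
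-2b\sqrt{m_t}-2\kappa s_tm_t\le\dot m_t\le s_t\big(2\Psi(s_t)-m_t\big).
\end{equation}

\paragraph*{The time scale}
Define $s_\star\in(c_0,1)$ by $\Phi(s_\star)=\Psi(c_0)$. Then
\[
s_\star\asymp\max\big\{(d/\Psi(c_0))^{1/2},\ (b^2/\Psi(c_0))^{1/3}\big\}.
\]
The second entry is at most $c_0^{2/3}$, and it is of this order if $b^2/c_0^2\ge d/c_0$. Otherwise the first entry is of order $c_0^{1/2}\ge c_0^{2/3}$. In either case the second entry may be replaced by $c_0^{2/3}$, so $1/s_\star\asymp T_\star$. Since $\Psi(c_0)\ge d/c_0$, we also have $T_\star\gtrsim c_0^{-1/2}$.

\paragraph*{Proof of (i)}
Let $t_1$ be the first time at which $m_t=m_0/2$. Recall that $m_0\asymp\Phi(s_\star)$, and note that $\Phi(ks)\le\Phi(s)/k^2$ for $k\ge1$. By \eqref{eq:Gw} there is $k=k(\kappa)\ge1$ such that $G(\mu_t,\lambda_t)<0$ whenever $t\le t_1$ and $s_t\ge ks_\star$. A descent schedule cannot increase at such times. As $s_0=c_0<s_\star$, it follows that $s_t\le ks_\star$ on $[0,t_1]$.

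On this interval we also have $b\le c_0\Psi(c_0)^{1/2}\lesssim s_\star\sqrt{m_t}$. Hence \eqref{eq:mdot} gives $-\dot m_t\lesssim s_\star m_t$, and so $t_1\gtrsim1/s_\star$.

Finally, $m(\pi)\le2\Psi(1)\le2c_0\Psi(c_0)\le m_0/25$ if $c_0$ is small enough. For $t\le t_1$, Talagrand's inequality yields
\[
\KL(\mu_t||\pi)\ge\tfrac12\big(\sqrt{m_t}-\sqrt{m(\pi)}\big)^2\ge m_0/8\gtrsim D(0).
\]

\paragraph*{Proof of (ii): leaving the neighbourhood of $\lambda=0$}
Let $\zeta=a/(2\kappa)\le1/2$, and assume $c_0<\zeta$. Since $\Phi\ge1$ on $(0,1]$ and $1-c_0\ge1/2$, \eqref{eq:Gw} shows that the Euclidean schedule satisfies
\begin{equation}\label{eq:push}
\dot s_t\ge\zeta\qquad\text{whenever }m_t\le4\zeta\Phi(s_t)\text{ and }s_t<1.
\end{equation}
By \eqref{eq:mdot}, $m_t\le2\Psi(c_0)$ for all $t$. Also $2\Psi(c_0)<4\Psi(c_0)/\zeta\le4\zeta\Phi(\zeta s_\star)$. Hence \eqref{eq:push} applies while $s_t\le\zeta s_\star$, and there is $t_0\le1$ with $s_{t_0}>\zeta s_\star$.

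Let $z_t$ start from $z_{t_0}=\zeta s_\star$, solve $\dot z=z^2/8$ until it reaches $\zeta$, and stay at $\zeta$ afterwards. We claim that
\[
s_t>z_t\qquad\text{and}\qquad m_t<4\zeta\Phi(z_t)\qquad\text{for all }t\ge t_0.
\]
Both inequalities hold at $t_0$. At the first time that one of them fails, both hold weakly. If $s_t=z_t$ at that time, then \eqref{eq:push} gives $\dot s_t\ge\zeta>z_t^2/8$, a contradiction. If $m_t=4\zeta\Phi(z_t)$, then $2\Psi(s_t)\le2z_t\Phi(z_t)\le m_t/2$, so \eqref{eq:mdot} gives $\dot m_t\le-z_tm_t/2$. But $|\Phi'(z)|\le3\Phi(z)/z$, so the left derivative of $4\zeta\Phi(z_t)$ is at least $-3z_tm_t/8$. This is again a contradiction, and the claim follows. Thus
\[
s_t\ge\zeta\qquad\text{for all }t\ge t_2:=1+8/(\zeta s_\star),\qquad\text{where }t_2\asymp T_\star.
\]

\paragraph*{Proof of (ii): exponential decay}
On the region $s\ge\zeta$ we prove an extended log-Sobolev inequality in the sense of \citet{caprio2025}. Put
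\[
N=d+b^2\ge1,\qquad y=(1-\lambda)\sqrt N,\qquad H=\KL(\mu||\pi_\lambda),\qquad W=W_2(\mu,\pi_\lambda).
\]
Lemma~\ref{lem:moments} gives $m(\pi_\lambda)\asymp N$ and $v\asymp N$ on $[\lambda,1]$, so $D(\lambda)\asymp y^2$. Lemma~\ref{lem:bgl} gives $W^2\lesssim H\lesssim\cI(\mu||\pi_\lambda)$. Expanding $U$ along an optimal coupling,
\[
|\ell|\le\big(\E_{\pi_\lambda}\norm{\nabla U}^2\big)^{1/2}W+\tfrac\kappa2W^2,\qquad\text{so}\qquad(1-\lambda)|\ell|\lesssim yW+W^2\lesssim\cF.
\]
By \eqref{eq:klF}, $\KL(\mu||\pi)\lesssim\cF$. Moreover, since $1-\lambda\le y$,
\[
y^2\lesssim(1-\lambda)^2v(\lambda)=(1-\lambda)(G+\ell)\lesssim y|G|+yW+W^2.
\]
Hence $y^2\lesssim G^2+W^2$ and $\cF=H+D(\lambda)\lesssim\cI(\mu||\pi_\lambda)+G^2$.

Now let $t\ge t_2$, so that $\lambda_t>0$. If $\lambda_t<1$ then $\dot\lambda_tG=G^2$. If $\lambda_t=1$ then $\dot\lambda_tG\ge0$ and $\cF=H\lesssim\cI$. In both cases \eqref{eq:diss} gives $\frac d{dt}\cF\le-c'\cF$ with $c'=c'(\kappa)>0$. Therefore $\KL(\mu_t||\pi)\lesssim e^{-c'(t-t_2)}D(0)$. As $t_2\asymp T_\star\gtrsim1$, this is at most $e^{-c't/2}D(0)$ for $t\ge CT_\star$ with $C$ large enough. \qed

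\subsection{Proof of Proposition~\ref{prop:w_ill}}\label{app:w_ill}

Fix $c_0$, let $a\to\infty$, and define $V_0$ by
\[
V_0'(x)=c_0(x-a)-(1-c_0)(a/2-x)_+.
\]
Its second derivative is $1$ to the left of $a/2$ and $c_0$ to the right. The function $U=V_\pi-V_0$ has $U'(x)=(1-c_0)\max(x,a/2)+c_0a$. It is convex and increasing, and $U'(x)\ge x$ for $x\le a$.

Let $\bar\lambda=2c_0$. The mode of $\pi_{\bar\lambda}$ is $x_\star=a/2-c_0(1+2c_0)a/2$, and $V_{\bar\lambda}''=1$ to the left of $a/2$. By dominated convergence, the law of $x-x_\star$ under $\pi_{\bar\lambda}$ tends to $\cN(0,1)$ with all moments. Since $U(x_\star+y)=U(x_\star)+(1+c_0)ay/2+O(y^2)$,
\[
v(\bar\lambda)=\tfrac14(1+c_0)^2a^2+o(a^2)\le0.31a^2,\qquad\E_{\pi_{\bar\lambda}}[U]\le U(a/2)+o(a^2).
\]
If $\mu$ has mean at least $0.95a$, Jensen's inequality gives
\[
\E_\mu[U]-U(a/2)\ge\int_{a/2}^{0.95a}x\,dx>0.32a^2.
\]
Thus $G(\mu,\bar\lambda)<0$ for all such $\mu$ once $a$ is large. By continuity of $G$ along the flow, $\lambda_t\le\bar\lambda$ for as long as the mean $\bar x_t$ of $\mu_t$ stays at least $0.95a$.

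From $\E_{\mu_0}[V_0']=0$ we get $\bar x_0\ge a$. When $\lambda_t\le\bar\lambda$ and $0\le\bar x_t\le a$,
\[
\tfrac d{dt}\bar x_t=-\E_{\mu_t}[V_{\lambda_t}']\ge-(1-\lambda_t)c_0(\bar x_t-a)-\lambda_t\bar x_t\ge-2c_0a.
\]
So $\bar x_t\ge0.95a$ for $t\le1/(40c_0)$, and then $\KL(\mu_t||\pi)\ge\bar x_t^2/2\ge0.9025\,a^2/2$. Under $\mu_0$ the law of $x-a$ tends to $\cN(0,1/c_0)$, with its moments and entropy. Hence $\KL(\mu_0||\pi)=(1+o(1))a^2/2$, and the result follows for large $a$. \qed

\section{Proofs for the Fisher--Rao and Wasserstein--Fisher--Rao dynamics}\label{app:fr}

Put $K=MB$, $J=M(1+B)$ and $L=\log(1/\eps)$. The constants $c,C$ depend only on $M,B$ and may change from line to line, and $\eps$ is small in terms of $M,B$. Assumption~\ref{ass:fr} gives $\E_{\mu_0}|g|\le J$ and $\E_\pi|g|\le J$. Since $\psi$ is convex, on $[0,1]$ we have
\begin{equation}\label{eq:Dbound}
|\psi'|\le J,\qquad-J\le\psi\le0,\qquad D(u)\le2J(1-u).
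\end{equation}

\begin{lemma}\label{lem:mono}
Along the FR flow with any descent schedule, $G_t:=G(\mu_t,\lambda_t)>0$ for all $t$. Both $\beta_t$ and $\lambda_t$ are non-decreasing, and $\beta_t\le\lambda_t<1$.
\end{lemma}
\begin{proof}
We have $G_0=v(0)>0$. Before the first zero of $G_t$, the schedule is non-decreasing, so $\beta_t=\int_0^te^{s-t}\lambda_s\,ds\le\lambda_t$. Also $\lambda_t<1$ there, because $G(\pi_\beta,1)\le0$. On this interval
\[
\dot G_t=v(\beta_t)(\lambda_t-\beta_t)+\eta_t\big[(1-\lambda_t)v'(\lambda_t)-2v(\lambda_t)\big]G_t.
\]
The first term is non-negative and the coefficient of $G_t$ is locally bounded. By Gr\"onwall's lemma, $G_t$ cannot vanish in finite time.
\end{proof}

In particular $\KL(\mu_t||\pi)=D(\beta_t)$ is non-increasing. The rates in $t$ stated in Propositions~\ref{prop:euclid} and~\ref{prop:metric} therefore follow by inverting the bounds on $\tau_\eps$.

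\subsection{Upper bounds in Propositions~\ref{prop:euclid} and~\ref{prop:metric}}

The first lemma bounds the variance term.

\begin{lemma}\label{lem:var}
We have $u(1-u)v(u)\le C$ on $[0,1]$. There is $r\le K/\eps+C$, depending only on $\eps,M,B$, such that
\[
D(u)\ge\eps-\eps^2\quad\Longrightarrow\quad v(u)\ge\eps^2e^{-(1-u)r}.
\]
\end{lemma}
\begin{proof}
Using $ze^{-z}\le1$,
\[
v(u)\le e^J\Big(\E_{\mu_0}[g^2e^{ug};g<0]+\E_\pi[g^2e^{-(1-u)g};g>0]\Big)\le e^JJ\Big(\frac1u+\frac1{1-u}\Big).
\]
For the second claim, take $r=K/(\eps-2\eps^2)+J+M$ and $z=(1-u)r$. Let $Y=(1-u)(g-\psi'(u))$, so that $\pi/\pi_u=e^{Y-D(u)}$. Under $\pi_u$, the variable $Y$ has mean zero and variance at most $v(u)$. For all real $y$ we have $e^y\mathbf 1_{y\le z}\le1+y+y^2e^z/2$. Hence
\[
\pi(Y\le z)\le e^{-D(u)}+v(u)e^z/2.
\]
By Markov's inequality,
\[
\pi(Y>z)\le\pi(g>r-J)\le\pi\big(M\norm{x}^2>r-J-M\big)\le\eps-2\eps^2.
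\]
Since $1-e^{-D(u)}\ge\eps-3\eps^2/2$, we conclude that $v(u)e^z\ge\eps^2$.
\end{proof}

The second lemma shows that, when $\lambda-\beta$ is small, a large lag can only come from the lower tail of $g$. Set $A=1/(\eps L^2)\ge2J$ and
\[
Q(u)=\E_{\mu_0}\big[|g|e^{ug};\,g<-A\big].
\]
This function is non-increasing and at most $Je^{-Au}$. It is either identically zero or, by H\"older's inequality, positive and log-convex.

\begin{lemma}\label{lem:lag}
Let $C_1=3e^J$. If $\beta,\lambda\in[0,1]$ and $0\le\lambda-\beta\le1/A$, then
\[
v(\lambda)\ge AQ(\lambda)/4,\qquad\ell(\pi_\beta,\lambda)\le C_1\big[Q(\beta)+(\lambda-\beta)v(\lambda)\big].
\]
\end{lemma}
\begin{proof}
Let $\bar g=g-\psi'(\lambda)$. On $\{g<-A\}$ we have $|g|/2\le|\bar g|\le3|g|/2$. Since $\psi\le0$,
\[
v(\lambda)\ge\E_{\mu_0}[\bar g^2e^{\lambda g}]\ge AQ(\lambda)/4.
\]
For $u\in[\beta,\lambda]$ we have $e^{ug}\le e\cdot e^{\lambda g}$ on $\{g\ge-A\}$. Therefore
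\[
v(u)\le e^J\E_{\mu_0}[\bar g^2e^{ug}]\le e^J\big[-\tfrac94Q'(u)+e\,v(\lambda)\big].
\]
Integrating over $[\beta,\lambda]$ gives the second bound.
\end{proof}

Consider any descent schedule, and let $T=\inf\{t:D(\lambda_t)\le\eps-\eps^2\}$, possibly infinite. For $t<T$, \eqref{eq:Dbound} and Lemmas~\ref{lem:mono} and~\ref{lem:var} give
\begin{equation}\label{eq:before}
1-\beta_t\ge1-\lambda_t\ge\frac\eps{4J},\qquad v(\lambda_t)\ge\eps^2e^{-(1-\lambda_t)r}.
\end{equation}
We cover $[0,T)$ by three sets and bound their Lebesgue measures.

\paragraph*{Times when $\beta$ moves quickly}
Let $S_1$ be the set of $t<T$ with $\lambda_t-\beta_t\ge\min\{1/A,(1-\lambda_t)/(4C_1)\}$. On $S_1$, either $\dot\beta_t\ge1/A$ or $\dot\beta_t\ge(1-\beta_t)/(1+4C_1)$. By monotonicity of $\beta_t$ and \eqref{eq:before},
\[
|S_1|\le A+CL=o\big(1/(\eps L)\big).
\]

\paragraph*{Times when the lag is small}
Let $S_2$ be the set of $t<T$ with $G_t\ge(1-\lambda_t)v(\lambda_t)/2$. On $S_2$ the non-decreasing function $-\log(1-\lambda_t)$ grows at rate at least $\eta_tv(\lambda_t)/2$. Hence $\int_{S_2}\eta_tv(\lambda_t)\,dt\le CL$. For the natural gradient this reads $|S_2|\le CL$. For the Euclidean schedule, \eqref{eq:before} gives $|S_2|\le CL\eps^{-2}e^{K/\eps}$.

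\paragraph*{The remaining times}
Let $t\in S_3:=[0,T)\setminus(S_1\cup S_2)$. As $t\notin S_2$, the lag exceeds $(1-\lambda_t)v(\lambda_t)/2$. As $t\notin S_1$, Lemma~\ref{lem:lag} bounds it by $C_1Q(\beta_t)+(1-\lambda_t)v(\lambda_t)/4$. Together with \eqref{eq:before}, this gives
\begin{equation}\label{eq:Qlow}
Q(\beta_t)\ge\frac{(1-\lambda_t)v(\lambda_t)}{4C_1}\ge c\,\eps^3e^{-(1-\lambda_t)r}.
\end{equation}
On the other hand $Q(\beta_t)\le Je^{-A\beta_t}\le Je^{1-A\lambda_t}$. Comparing the two bounds,
\[
(1-\lambda_t)(r+A)\ge A-3L-C\ge A/2,
\]
and so $1-\lambda_t\ge c/L^2$. The first inequality in \eqref{eq:Qlow} and Lemma~\ref{lem:lag} now give $Q(\beta_t)\ge c\,Q(\lambda_t)/(\eps L^4)$. By log-convexity of $Q$, on $S_3$ we have
\[
\tfrac d{dt}\log Q(\beta_t)=(\log Q)'(\beta_t)(\lambda_t-\beta_t)\le\log Q(\lambda_t)-\log Q(\beta_t)\le-(L-4\log L-C).
\]
The function $\log Q(\beta_t)$ is non-increasing and at most $\log J$. By \eqref{eq:Qlow} it is at least $-r-3L-C$ on $S_3$. Therefore
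\[
|S_3|\le\frac{r+3L+C}{L-4\log L-C}\le(1+o(1))\frac K{\eps L}.
\]

\paragraph*{Conclusion}
For both schedules $T\le|S_1|+|S_2|+|S_3|<\infty$. Since $\lambda_t$ is non-decreasing, $\beta_{T+t}\ge(1-e^{-t})\lambda_T$. By \eqref{eq:ids} and the first part of Lemma~\ref{lem:var},
\[
D(\beta_{T+t})\le D(\lambda_T)-C\log(1-e^{-t}),
\]
which is at most $\eps$ for $t=3L$. Thus $\tau_\eps\le|S_2|+(1+o(1))K/(\eps L)$, uniformly over $\cA(M,B)$. The two bounds on $|S_2|$ give the upper bound in Proposition~\ref{prop:euclid} and Proposition~\ref{prop:metric}(ii). \qed

\subsection{Lower bounds in Propositions~\ref{prop:euclid} and~\ref{prop:metric}}\label{app:lower}

\paragraph*{Two discrete pairs}
Let $R=K/\eps-1$ and $\Delta=R\log R$. We first define the target weights $p_i$ and the initial weights $q_i$ on a finite set of labels.
\begin{itemize}
\item Pair I has labels $\{0,+\}$, with $p_+=\eps$ and $q_+=\eps e^{-R}$.
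\item Pair II has the same $p_+,q_+$ and a further label $-$, with $p_-=\Delta^{-2}e^{-\Delta}$ and $q_-=\Delta^{-2}$.
\end{itemize}
Label $0$ carries the remaining mass. The values $y_i=\log(p_i/q_i)$ of $g$ are $y_+=R$, $y_-=-\Delta$ and $y_0=O(\eps)$. Uniformly in $u\in[0,1]$,
\[
\pi_u(0)=1-o(1),\qquad\pi_u(+)=(1+o(1))\,\eps e^{-(1-u)R},\qquad\pi_u(-)=(1+o(1))\,\Delta^{-2}e^{-u\Delta}.
\]
For $u\le1/2$, the data processing inequality applied to the event $\{+\}$ gives $D(u)\ge-\log(1-\eps)-O(Re^{-R/2})$. So for both pairs
\begin{equation}\label{eq:Dlow}
D(u)>\eps+\eps^2/4\qquad\text{on }[0,1/2].
\end{equation}
For Pair I, the bound $v(u)\le\E_{\pi_u}[(g-y_0)^2]$ gives
\begin{equation}\label{eq:pair1}
v(u)<CRe^{-R}\qquad\text{on }[0,2/R].
\end{equation}
For Pair II let $u_\star=(R-2\log R)/(\Delta+R)\le1/2$. For $u\le u_\star$ we have $R^2e^{-(1-u)R}\le e^{-u\Delta}$. Since $\pi_u(0)\pi_u(-)(y_0-y_-)^2\le v(u)\le\E_{\pi_u}[(g-y_0)^2]$, we obtain
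\begin{equation}\label{eq:pair2}
\tfrac12e^{-u\Delta}<v(u)<3e^{-u\Delta}\qquad\text{on }[0,u_\star].
\end{equation}

\paragraph*{Smooth versions}
Place the labels at $x_0=0$, $x_+=\sqrt{R/M}$ and $x_-=-\sqrt{\Delta/M}$. We have $|y_0|\le M/2$ and $|y_\pm|=Mx_\pm^2$. Adding narrow bumps to the constant $y_0$, we get a smooth function $\tilde g$ which equals $y_i$ near $x_i$, is constant outside a compact set, and satisfies $|\tilde g(x)|\le M(1/2+x^2)$. For $\sigma>0$ set
\[
\pi=\sum_ip_i\,\cN(x_i,\sigma^2),\qquad\mu_0=\pi e^{-\tilde g}/Z_\sigma,
\]
where $Z_\sigma$ is the normalising constant. Then $g=\tilde g+\log Z_\sigma$.

Let $\sigma\to0$ with $\eps$ and $\tilde g$ fixed. Then $Z_\sigma\to\sum_iq_i=1$. The second moments of $\pi$ and $\mu_0$ tend to
\[
(\eps R+p_-\Delta)/M<B\qquad\text{and}\qquad(q_+R+q_-\Delta)/M<B,
\]
with $p_-=q_-=0$ for Pair I. Since $g$ is uniformly bounded and converges in law, $v$ and $D$ converge uniformly on $[0,1]$ to their discrete versions. For all small $\sigma$, the pair therefore belongs to $\cA(M,B)$ and inherits \eqref{eq:Dlow} together with \eqref{eq:pair1} or \eqref{eq:pair2}.

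\paragraph*{The Euclidean schedule}
Take Pair I, and put $w=1/R$ and $\bar v=\max_{[0,2w]}v$. The only property of the evolution of $\mu_t$ that we use is $\cF(\mu_t,\lambda_t)\le D(0)$. While $\lambda_t\le w$, it gives
\[
\KL(\mu_t||\pi_{\lambda_t})\le D(0)-D(\lambda_t)\le w\bar v.
\]
Applying \eqref{eq:dv} with $f=w(g-\psi'(\lambda_t))$ and $\nu=\pi_{\lambda_t}$,
\[
-w\,\ell(\mu_t,\lambda_t)\le w\bar v+\psi(\lambda_t+w)-\psi(\lambda_t)-w\psi'(\lambda_t)\le2w\bar v.
\]
Hence $\ell\ge-2\bar v$ and $\dot\lambda_t\le3\bar v$, so $\lambda_t\le w$ for all $t\le w/(3\bar v)$. At these times \eqref{eq:klF}, \eqref{eq:Dlow} and \eqref{eq:pair1} give $\KL(\mu_t||\pi)\ge D(\lambda_t)-2\bar v>\eps$. Therefore
\[
\tau_\eps\ge\frac w{3\bar v}\ge c\,\frac{e^R}{R^2}\ge c\,\eps^2e^{K/\eps}.
\]

\paragraph*{Arbitrary descent schedules}
Take Pair II, and put
\[
h=\frac{\log(1+8\Delta)}\Delta,\qquad t_\star=\frac{u_\star}h-1=(1+o(1))\frac R{\log R}=(1+o(1))\frac K{\eps L}.
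\]
Let $\beta_t$ solve the ODE in \eqref{eq:beta}. The only property of the evolution of $\mu_t$ that we use is
\begin{equation}\label{eq:track}
|\ell(\mu_t,\beta_t)|\le\delta:=\min\{e^{-\Delta}/2,\ \eps^2/4\}\qquad\text{for }t\le t_\star.
\end{equation}
For the FR flow the left-hand side is zero.

Suppose that $t\le t_\star$ and $\beta_t+h\le\lambda_t\le u_\star$. By \eqref{eq:ids} and \eqref{eq:pair2},
\[
G(\mu_t,\lambda_t)=G(\pi_{\beta_t},\lambda_t)-\ell(\mu_t,\beta_t)\le e^{-\lambda_t\Delta}\Big(3-\frac{e^{h\Delta}-1}{2\Delta}\Big)+\delta=-e^{-\lambda_t\Delta}+\delta<0.
\]
At such times $\dot\lambda_t\le0$ and $\dot\beta_t>0$, so $\lambda_t-\beta_t$ decreases. It follows that $\lambda_t-\beta_t\le h$ until time $t_\star$ or until $\lambda_t$ reaches $u_\star$, whichever comes first. On that interval $\beta_t\le ht$ and $\lambda_t\le h(1+t)$, so $\lambda_t$ cannot reach $u_\star$ before $t_\star$. For $t\le t_\star$ we thus have $\beta_t\le1/2$. Then \eqref{eq:klF} with $\lambda=\beta_t$ and \eqref{eq:Dlow} give $\KL(\mu_t||\pi)\ge D(\beta_t)-\delta>\eps$. Hence $\tau_\eps\ge t_\star$. \qed

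\subsection{Proof of Proposition~\ref{prop:half}}\label{app:half}

If $\beta_t$ does not tend to $1$, then $D(\beta_t)$ has a positive limit and there is nothing to prove. Otherwise $v(u)/v(\lambda_t)\to1$ uniformly for $u\in[\beta_t,\lambda_t]$. The inequality $G_t>0$ of Lemma~\ref{lem:mono} then reads $\lambda_t-\beta_t\le(1+o(1))(1-\lambda_t)$. This gives $\dot\beta_t\le(\frac12+o(1))(1-\beta_t)$, and so $1-\beta_t\ge e^{-(1/2+o(1))t}$. By \eqref{eq:ids}, $D(u)\sim v(1)(1-u)^2/2$ as $u\to1$, and the result follows. \qed

\subsection{Proof of Proposition~\ref{prop:wfr}}\label{app:wfr}

The argument for the Euclidean schedule in Appendix~\ref{app:lower} applies unchanged, since $\cF$ is non-increasing along the WFR flow. It remains to show that \eqref{eq:track} holds for Pair II when $\sigma$ is small, simultaneously for all schedules.

Let $f=\log(\mu_t/\pi_{\beta_t})$, $H_t=\E_{\mu_t}[f]$ and $\xi=\lambda_t-\beta_t\in[-1,1]$. Up to a constant, $\log(\mu_t/\pi_{\lambda_t})=f-\xi g$. The W term, the FR term and the motion of $\beta_t$ contribute, in this order,
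\[
\dot H_t=-\E_{\mu_t}\ssp{\nabla f,\nabla f-\xi\nabla g}-\Cov_{\mu_t}(f,f-\xi g)+\xi\,\ell(\mu_t,\beta_t).
\]
Now $\ell(\mu_t,\beta_t)=\Cov_{\mu_t}(g,e^{-f})$. Completing the square in the first term and dropping $-\Var_{\mu_t}(f)$, we get
\[
\dot H_t\le\tfrac14\E_{\mu_t}\norm{\nabla g}^2+\xi\,\Cov_{\mu_t}\big(g,\ f+e^{-f}-1\big).
\]
The function $f+e^{-f}-1$ is non-negative and has mean $H_t$ under $\mu_t$. The last term is therefore at most $\omega H_t$, where $\omega=\sup\tilde g-\inf\tilde g$. By \eqref{eq:dv},
\[
\E_{\mu_t}\norm{\nabla g}^2\le H_t+\gamma_\sigma,\qquad\gamma_\sigma:=\sup_{u\in[0,1]}\log\E_{\pi_u}\big[e^{\norm{\nabla\tilde g}^2}\big].
\]
Here $\gamma_\sigma\to0$ as $\sigma\to0$, because $\pi_u\le e^\omega\pi$ and $\nabla\tilde g$ is a fixed bounded function which vanishes near each $x_i$. Since $H_0=0$, Gr\"onwall's lemma gives
\[
H_t\le\gamma_\sigma e^{(\omega+1/4)t_\star}\qquad\text{for }t\le t_\star,
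\]
whatever the schedule. Pinsker's inequality gives $|\ell(\mu_t,\beta_t)|\le\omega\sqrt{H_t/2}$. As $\omega$, $t_\star$ and $\delta$ do not depend on $\sigma$, \eqref{eq:track} holds for all small $\sigma$. \qed

\end{document}
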